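# A Short Proof of the Optimality of Variance-Reduced Underdamped Langevin MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strong approximation of the underdamped Langevin diffusion (ULD) whose strongly convex potential is a sum of $N$ smooth functions on $\mathbb R^d$. Hu, Huang and Huang (2021) proved that $\Theta(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ component gradients are necessary and sufficient for root-mean-square error $\varepsilon$. We give a short, self-contained proof of both directions. The upper bound comes from one energy inequality comparing the algorithm directly with an exact path. It holds for the same algorithms, with smaller constants and larger step sizes. The lower bound comes from an elementary ODE estimate and Bessel's inequality, and holds for every friction coefficient.

## 1 Introduction

Many algorithms for sampling from a strongly log-concave density $p^*\propto e^{-f}$ simulate the ULD

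$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}$$

When $f=\sum_{i=1}^N f_i$, the natural cost of a simulation is the number of evaluations of the $\nabla f_i$. Hu, Huang and Huang [1] determined the optimal cost in terms of $d$, $N$ and $\varepsilon$, and attained it with variance-reduced versions of their method ALUM.

Both halves of their proof are long. The upper bound passes from the stochastic method to full gradient ALUM, then to the randomized midpoint method (RMM), and then to the left point method. The lower bound imports the perturbation theory of Cao, Lu and Wang [2] and pairs hard instances by a symmetric chain decomposition of a Boolean lattice. This suggests a question:

> *Can the optimal complexity be derived directly from the algorithm and the equation?*

We show that it can. Our contributions are the following.

1. We reprove the error bounds of [1, Theorems 1–4] from two lemmas. The first expands a single square and uses no auxiliary discretization. The second bounds the variance of both gradient estimators.
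2. We reprove the lower bounds of [1, Theorems 5–6] without importing any perturbation result and without lattice combinatorics.
3. As a by-product, full gradient ALUM samples with linear dependence on the condition number $\kappa$. The dependence proved in [1] is $\kappa^2$, and $\kappa^{3/2}$ was conjectured there.

Table 1: Comparison of the two proofs, with $L=1$.

| | Hu, Huang and Huang [1] | This paper |
|---|---|---|
| Intermediate discretizations | three | none |
| Step size, full gradient | $h\le m/22$ | $h\le 1/10$ |
| Sampling iterations, full gradient | $\widetilde O(\kappa\varepsilon^{-2/3}+\kappa^2)$ | $\widetilde O(\kappa\varepsilon^{-2/3})$ |
| Effect of a perturbation of $f$ | three results quoted from [2] | Lemma 3 |
| Combining unseen perturbations | symmetric chains | Bessel's inequality |

## 2 Related work

Shen and Lee [3] introduced the random evaluation time that centers the quadrature error for ULD. Yu, Karagulyan and Dalalyan [4] sharpened the analysis of their method. The norm we use, and the contraction of (1) in it, come from [5, 6].

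Lyu, Wang and Yang [7] observed that ALUM is a splitting scheme with a random splitting time, and we use that description. Their analysis of full gradient ALUM combines moment bounds, finite-time errors and ergodicity. Our strategy is instead to use contraction of the scheme and measure consistency along an exact path, as Sanz-Serna and Zygalakis [8] do for non-randomized splittings. Bou-Rabee and Marsden [9] use co-coercivity of $\nabla f$ to contract a randomized Hamiltonian integrator. Lu, Ye and Zhou [10] study time averages of splitting schemes with SVRG [11] and SAGA [12], assuming bounded third derivatives.

Our hard instances are variants of those in [1]. The bump perturbations, the monotone response of the path, and the event that the path crosses all bumps at bounded speed are ideas of [2]. We confine the crossing to a short final time window, where monotonicity is elementary. Averaging over random signs is Bakhvalov's method for quadrature lower bounds [13]. Bessel's inequality lets us apply it to a nonlinear functional. We know of no proof of the finite-sum theorem other than the one in [1].

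## 3 Preliminary

Write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For a state $z=(x,v)$, put

$$|z|_*^2=|x|^2+|x+v|^2,\qquad \|z\|_*=(\mathbb E|z|_*^2)^{1/2}.$$

The 2-Wasserstein distance is $W_2$, and $\widetilde O$ hides a factor $\log(2/\varepsilon)$.

**Assumption 1** (Finite sum). $f=\sum_{i=1}^Nf_i$.

**Assumption 2** (Smoothness). Each $f_i$ is twice differentiable, and $\nabla f_i$ is $L/N$-Lipschitz.

**Assumption 3** (Strong convexity). $\nabla^2f\succeq mI$ with $m>0$. We set $\kappa=L/m$.

Assumption 2 is printed in [1] with only the upper bound $\nabla^2f_i\preceq (L/N)I$. The Lipschitz form is the one used there, in equation (91), and Appendix A.6 shows that the error bounds need it. Our lower bounds use convex components, so they hold under either reading.

We take two standard facts about (1) as known. It has a unique strong solution, and it preserves $p^*\otimes\mathcal N(0,I)$ [14, Chapter 6].

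## 4 The ALUM methods

For the upper bounds we take $L=1$ and $\gamma=2$, as in [1]. Rescaling $x$ reduces any $L$ to $1$. Define

$$\psi(t)=\tfrac12(1-e^{-2t}),\qquad P_t(x,v)=(x+\psi(t)v,\;e^{-2t}v),\qquad Q_tg=P_t(0,g).$$

The *free flow*, which solves (1) with the force $\nabla f$ deleted, is $\Phi_{s,t}z=P_{t-s}z+2\int_s^tQ_{t-r}\,dB_r$. By variation of constants, any solution $Z=(X,V)$ of (1) satisfies

$$Z_t=\Phi_{s,t}Z_s-\int_s^tQ_{t-r}\nabla f(X_r)\,dr. \tag{2}$$

### 4.1 Full gradient ALUM

Let $s_k$ be uniform on $[0,h]$, and let $t_k=kh+s_k$. From $z_k=(x_k,v_k)$, ALUM follows the free flow until time $t_k$ and reaches a position $y_k$. There it subtracts $hg_k$ from the velocity, where $g_k=\nabla f(y_k)$. It then follows the free flow until time $(k+1)h$. Thus

$$y_k=\text{position of }\Phi_{kh,t_k}z_k,\qquad z_{k+1}=\Phi_{kh,(k+1)h}z_k-hQ_{h-s_k}g_k. \tag{3}$$

In coordinates, this is Algorithm 1 of [1].

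### 4.2 Variance-reduced ALUM

The variance-reduced methods draw a uniform $b$-element subset $S_k\subseteq\{1,\dots,N\}$ and use (3) with

$$g_k=\frac Nb\sum_{i\in S_k}\big(\nabla f_i(y_k)-\nabla f_i(\phi_k^i)\big)+\sum_{i=1}^N\nabla f_i(\phi_k^i). \tag{4}$$

- **SVRG:** $\phi_k^i=y_{\tau\lfloor k/\tau\rfloor}$, where $\tau=\lceil N/b\rceil$.
- **SAGA:** $\phi_0^i=y_0$. Then $\phi_{k+1}^i=y_k$ if $i\in S_k$, and $\phi^i_{k+1}=\phi_k^i$ otherwise.

In both cases, $K$ steps cost at most $N+3bK$ component gradients. The initial data, $B$, and all the $s_k$ and $S_k$ are mutually independent.

## 5 Theoretical analysis

Let $z_0$ be square integrable, and couple it with $Z_0^*\sim p^*\otimes\mathcal N(0,I)$. Set

$$R=\|z_0-Z_0^*\|_*,\qquad \delta=\sqrt{h^3/m},\qquad \theta=cNb^{-3/2},$$

where $c=0,1,2$ for the full gradient, SVRG and SAGA respectively. The results of this section are proved in Appendix A.

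**Theorem 1.** *Suppose Assumptions 1–3 hold and $h\le1/10$. For SVRG and SAGA, suppose also that $12(1+\theta)\delta\le1$. Let $p_k$ be the law of $x_k$, and let $(X,V)$ solve (1) from $z_0$. Then for every $k$,*

$$W_2(p_k,p^*)\le\Big(1-\frac{mh}4\Big)^kR+2\delta\sqrt d+12\theta\delta(\sqrt d+R), \tag{5}$$

$$\|x_k-X_{kh}\|\le(3+12\theta)\,\delta\,(\sqrt d+R). \tag{6}$$

**Remark 1.** This contains Theorems 1–4 of [1]. There $v_0$ is an independent standard Gaussian. Taking $V_0^*=v_0$ and coupling the positions optimally gives $R=\sqrt2\,W$, where $W=W_2(p_0,p^*)$.

Put $\lambda=\sqrt c\,Nb^{-3/2}$, so that $\theta\le\sqrt2\lambda$. The hypotheses of [1] are $h\le m/22$ and $\lambda\delta\le1/48$. They give $(1+\theta)\delta\le22^{-3/2}+\sqrt2/48<1/12$. The coefficients compare as follows.

| Term | From Theorem 1 | In [1] |
|---|---|---|
| $(1-mh/4)^kW$ in (5) | $\sqrt2$ | $2$ |
| $\delta W$ in (5) | $24\lambda$ | $92\lambda$ |
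| $\delta\sqrt d$ in (5) | $2+17\lambda$ | $12+57\lambda$ |
| $\delta W$ in (6) | $5+24\lambda$ | $38+92\lambda$ |
| $\delta\sqrt d$ in (6) | $3+17\lambda$ | $31+57\lambda$ |

**Corollary 1.** *Let $R=O(\sqrt{d/m})$. SVRG-ALUM and SAGA-ALUM approximate $X_T$ to error $\varepsilon$ in $\|\cdot\|$ with*

$$O\Big(N+T(b+N^{2/3})\big(\kappa^{1/3}+\kappa^{2/3}d^{1/3}\varepsilon^{-2/3}\big)\Big)$$

*component gradients. For $\varepsilon\le1$, they reach $W_2(p_K,p^*)\le\varepsilon\sqrt{d/m}$ with*

$$\widetilde O\big(N+b\kappa^{4/3}+(b\kappa+N^{2/3}\kappa^{4/3})\varepsilon^{-2/3}\big)$$

*component gradients. Full gradient ALUM reaches this sampling accuracy in $\widetilde O(\kappa\varepsilon^{-2/3})$ iterations.*

## 6 Information-based complexity

### 6.1 Setup

Fix any $0<m<L$, $\gamma>0$ and $T>0$, and start (1) at $(0,0)$.

**Potentials.** Let $\mathcal U$ consist of all $(f_1,\dots,f_N)$ that satisfy Assumptions 1–3 and $|\mathbb E_{p^*}X|\le\sqrt{d/m}$.

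**Algorithms.** An algorithm receives a random seed and the entire Brownian path. It makes at most $n$ adaptive queries $(i,x)\mapsto\nabla f_i(x)$ and returns $\widehat X$. This includes the algorithms of [1], which see the Brownian path only through an oracle.

**Worst-case error.** We set

$$e_n^2=\inf_{\text{algorithms}}\ \sup_{\mathcal U}\ \mathbb E|X_T-\widehat X|^2.$$

### 6.2 Lower bounds

The constants $C_1,C_2>0$ below depend only on $m,L,\gamma,T$. The proofs are in Appendix B.

**Theorem 2.** *If $n<N$, then $e_n^2\ge C_1d$.*

**Theorem 3.** *If $n\ge N$, then $e_n^2\ge C_2\,dN^2/n^3$.*

## 7 Optimality

The main theorem of [1] now follows.

**Corollary 2.** *Fix $L=1$, $\gamma=2$, $m\in(0,1)$ and $T>0$. If $0<\varepsilon<\sqrt{C_1d}$, the least $n$ with $e_n\le\varepsilon$ is*

$$\Theta\big(N+d^{1/3}N^{2/3}\varepsilon^{-2/3}\big).$$

*SVRG-ALUM and SAGA-ALUM attain this order for every batch size $b=O(N^{2/3})$.*

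*Proof.* If $e_n\le\varepsilon$, Theorem 2 forces $n\ge N$. Theorem 3 then forces $n\ge(C_2dN^2/\varepsilon^2)^{1/3}$.

For the converse, let $\bar x$ be the mean of $p^*$. Strong convexity and integration by parts give

$$m\|X_0^*-\bar x\|^2\le\mathbb E\langle X_0^*-\bar x,\nabla f(X_0^*)-\nabla f(\bar x)\rangle=d.$$

So $z_0=0$ has $R^2=2\|X_0^*\|^2+d\le5d/m$ on $\mathcal U$, and Corollary 1 applies. ∎

**Brownian queries.** Each iteration uses a bounded number of weighted Brownian integrals. Charging for them, as [1] does, leaves the order unchanged.

**Scope.** As in [1], optimality concerns path approximation and the parameters $d,N,\varepsilon$. It is not claimed for $\kappa$. Sampling in distribution can be cheaper than path approximation; see [15].

## 8 Conclusion

We have given a direct proof of the optimal gradient complexity of finite-sum ULD approximation. For the upper bound, the dissipation of the scheme absorbs its own error terms. For the lower bound, each unqueried perturbation contributes an orthogonal component to the error.

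## A Proof of the upper bounds

### A.1 Preliminary

We have $|z|_*^2=2|x+v/2|^2+|v|^2/2$. The map $P_t$ fixes $x+v/2$ and multiplies $v$ by $e^{-2t}$. Hence, for $t\ge0$,

$$|P_hz|_*^2=|z|_*^2-\psi(2h)|v|^2,\qquad \langle P_hz,Q_tg\rangle_*=\langle x+v-\psi(h+t)v,\;g\rangle. \tag{7}$$

We also have $0\le\psi(t)\le t$ and

$$|Q_tg|_*\le|g|,\qquad|\partial_tQ_tg|_*\le\sqrt2|g|,\qquad|x|\le|z|_*,\qquad|v|\le\sqrt2|z|_*.$$

Any difference $\nabla f(x+u)-\nabla f(x)$ equals $Hu$, where $H$ is an average of Hessians and $mI\preceq H\preceq I$. Writing $|u|_H^2=\langle u,Hu\rangle$, we have

$$|Hu|^2\le|u|_H^2,\qquad-2\langle q,Hu\rangle\le|q-u|^2-|q|_H^2-|u|_H^2. \tag{8}$$

All iterates are square integrable, because the gradients are Lipschitz.

### A.2 The energy inequality

Write $\xi_k=g_k-\nabla f(y_k)$ for the gradient error.

**Lemma 1.** *Let $h\le1/10$. Let $Z=(X,V)$ be any square integrable solution of (1) driven by $B$, with $\|V_t\|\le M$ and $\|\nabla f(X_t)\|\le M$ for all $t$. Then $\Delta_k=z_k-Z_{kh}$ satisfies*

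$$\|\Delta_k\|_*\le\Big(1-\frac{mh}4\Big)^k\|\Delta_0\|_*+2\delta M+\sqrt{\frac{2h}m}\,\max_{j\le k}\|\xi_j\|.$$

*Proof.* Write $s=s_k$ and $\Delta_k=(x,v)$. By (2) and (3),

$$u:=y_k-X_{t_k}=x+\psi(s)v+\eta,\qquad \eta:=\int_0^s\psi(s-r)\nabla f(X_{kh+r})\,dr,$$

and $\|\eta\|\le h^2M/2$. Write $\nabla f(y_k)-\nabla f(X_{t_k})=Hu$ and $F(r)=Q_{h-r}\nabla f(X_{kh+r})$. Again by (2) and (3),

$$\Delta_{k+1}=P_h\Delta_k-\big(hQ_{h-s}Hu+\zeta\big)-hQ_{h-s}\xi_k,\qquad\zeta:=hF(s)-\int_0^hF(r)\,dr. \tag{9}$$

The bounds on $Q_t$ give $\|F(r)-F(r')\|_*\le(1+\sqrt2)M|r-r'|$. Since $s$ is independent of $Z$,

$$\|\zeta\|_*^2=\frac12\int_0^h\!\!\int_0^h\|F(r)-F(r')\|_*^2\,dr\,dr'\le\frac{(1+\sqrt2)^2}{12}h^4M^2\le\frac12h^4M^2.$$

**Expanding the square.** The last term of (9) is orthogonal to the others, by averaging over $S_k$. The term $\zeta$ is orthogonal to $P_h\Delta_k$, by averaging over $s$. Put $q=x+v-\psi(2h-s)v$. Then (7) gives

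$$\|\Delta_{k+1}\|_*^2\le\|\Delta_k\|_*^2+h\,\mathbb EG+h^4M^2+h^2\|\xi_k\|^2,$$

where

$$G=-\frac{\psi(2h)}h|v|^2-2\langle q,Hu\rangle+2h|Hu|^2.$$

**Dissipation.** We bound $G$ pointwise. Note that $\psi(2h)/h\ge2-4h\ge\frac85$ and $\psi(s)+\psi(2h-s)\le2h\le\frac15$. In particular, $|q-u|^2\le(|v|+|\eta|)^2\le\frac43|v|^2+4|\eta|^2$. So (8) yields

$$G\le-\tfrac45m(|u|^2+|q|^2)-\tfrac14|v|^2+4|\eta|^2.$$

The pair $(u,q)$ is within Euclidean distance $\frac15|v|+|\eta|$ of $(x,x+v)$. By Cauchy–Schwarz and $\frac54+\frac4{25}+\frac12<2$,

$$|\Delta_k|_*^2\le\Big(\sqrt{|u|^2+|q|^2}+\tfrac15|v|+|\eta|\Big)^2\le2\Big(\tfrac45(|u|^2+|q|^2)+\tfrac14|v|^2+2|\eta|^2\Big).$$

Since $m\le1$, the last two displays give $G\le-\frac m2|\Delta_k|_*^2+6|\eta|^2$. Also $6h\|\eta\|^2\le h^4M^2$. Therefore

$$\|\Delta_{k+1}\|_*^2\le\Big(1-\frac{mh}2\Big)\|\Delta_k\|_*^2+2h^4M^2+h^2\|\xi_k\|^2.$$

Iterate, bound the geometric sum by $2/(mh)$, and take square roots. ∎

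### A.3 The gradient error

Let $Z^*=(X^*,V^*)$ be the stationary solution started from $Z_0^*$ and driven by $B$. Define

$$A_k=\sqrt d+\max_{j\le k}\|z_j-Z_{jh}^*\|_*.$$

**Lemma 2.** *If $h\le1/10$, then $\|\xi_k\|\le4\theta hA_k$.*

*Proof.* The full gradient case is trivial, so consider SVRG or SAGA.

**Distance between evaluation points.** Between $t_{j-1}$ and $t_j$, the algorithm moves from $y_{j-1}$ to $y_j$ along the free trajectory that passes through $z_j$ at time $jh$. Extend this trajectory to all times $jh+t$ with $|t|\le h$. Its velocity is

$$\widetilde V_t=e^{-2t}v_j+2\int_{jh}^{jh+t}e^{-2(jh+t-r)}\,dB_r,$$

with the usual sign convention when $t<0$. The integrand is deterministic, so

$$\|\widetilde V_t\|\le e^{-2t}\|v_j\|+\sqrt{d\,|1-e^{-4t}|}\le\tfrac54\|v_j\|+\tfrac34\sqrt d\le2A_j.$$

The last step uses $\|v_j\|\le\sqrt d+\sqrt2\|z_j-Z_{jh}^*\|_*$. Thus, for $1\le j\le k$,

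$$\|y_j-y_{j-1}\|\le\int_{-h}^h\|\widetilde V_t\|\,dt\le4hA_k.$$

**Distance to the stored points.** For SVRG, $\phi_k^i$ is at most $\tau-1\le N/b$ steps old. For SAGA, $S_{j-1}$ is independent of $(y_{j-1},\phi_{j-1}^i)$, so

$$\|y_j-\phi_j^i\|\le4hA_k+\|y_{j-1}-\phi_j^i\|=4hA_k+\sqrt{1-b/N}\,\|y_{j-1}-\phi_{j-1}^i\|.$$

Here $\phi_0^i=y_0$ and $\sqrt{1-b/N}\le1-b/(2N)$. In both cases, $\|y_k-\phi_k^i\|\le(cN/b)\,4hA_k$.

**Variance.** Sampling without replacement has no larger variance than sampling with replacement. Hence

$$\|\xi_k\|^2\le\frac Nb\sum_{i=1}^N\|\nabla f_i(y_k)-\nabla f_i(\phi_k^i)\|^2\le\frac1b\max_i\|y_k-\phi_k^i\|^2\le(4\theta hA_k)^2.\qquad∎$$

### A.4 Proof of Theorem 1

**Sampling error.** We have $\|V_t^*\|^2=d$. Integration by parts gives $\|\nabla f(X_t^*)\|^2=\mathbb E\operatorname{tr}\nabla^2f(X_t^*)\le d$. Apply Lemma 1 to $Z^*$ with $M=\sqrt d$, and insert Lemma 2:

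$$\|z_k-Z_{kh}^*\|_*\le\Big(1-\frac{mh}4\Big)^kR+2\delta\sqrt d+6\theta\delta A_k. \tag{10}$$

If $\theta=0$, this gives (5). Otherwise, taking the maximum over indices up to $k$ gives

$$A_k\le\sqrt d+R+6(1+\theta)\delta A_k\le\sqrt d+R+\tfrac12A_k.$$

So $A_k\le2(\sqrt d+R)$, and (10) again gives (5).

**Discretization error.** Let $Z$ start from $z_0$, and write $Z_t-Z_t^*=(x,v)$. Then $\dot x=v$ and $\dot v=-2v-Hx$, with $H$ as in Appendix A.1. By (8),

$$\frac d{dt}|Z_t-Z_t^*|_*^2=-2|v|^2-2\langle x+v,Hx\rangle\le0.$$

Hence $\|Z_t-Z_t^*\|_*\le R$, and Lemma 1 applies to $Z$ with $M=\sqrt d+\sqrt2R$ and $\Delta_0=0$. Together with Lemma 2, it gives

$$\|x_k-X_{kh}\|\le2\delta(\sqrt d+\sqrt2R)+6\theta\delta A_k\le(3+12\theta)\delta(\sqrt d+R).\qquad∎$$

### A.5 Proof of Corollary 1

The cost is at most $N+3bK$, and $b\theta^{2/3}=O(N^{2/3})$.

For approximation, take the least $K$ such that $h=T/K$ satisfies $h\le1/10$ and $12(1+\theta)\delta\le\min\{1,\varepsilon/(\sqrt d+R)\}$. Then (6) is at most $\varepsilon$, and

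$$K=O\Big(1+T(1+\theta)^{2/3}\kappa^{1/3}\big(1+(\kappa d/\varepsilon^2)^{1/3}\big)\Big).$$

For sampling, the last two terms of (5) are $O(h^{3/2}+\theta\delta)\sqrt{d/m}$. Take $1/h$ to be a large constant times $\kappa^{1/3}+(1+\kappa^{1/3}\theta^{2/3})\varepsilon^{-2/3}$. With the full gradient, a large constant times $\varepsilon^{-2/3}$ suffices. In both cases, $K=O(\kappa h^{-1}\log(2/\varepsilon))$ steps control the first term. Substitution gives the stated bounds. ∎

### A.6 Why smoothness must be two-sided

This example is not used in the proofs. Take $d=b=1$, $f_1=(\frac1N-\frac12)\frac{x^2}2$, and $f_i=\frac{x^2}{2N}$ for $i\ge2$. Then $f_i''\le1/N$ and $f=x^2/4$.

Run $N$ steps of SVRG-ALUM from $x_0=0$ with $h=1/N$. For large $N$, this meets the step size conditions of [1]. With probability at least $1/4$, index $1$ is never drawn. On that event $g_k=y_k-y_0/2$ throughout, and $y_0\to0$ as $N\to\infty$. The iterates then approximate the ULD for $x^2/2$ instead of $x^2/4$.

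So the error at time $1$ does not tend to zero. Under the one-sided reading, [1, Theorem 4] would bound it by $O(N^{-1/2})$.

## B Proof of the lower bounds

In both proofs we draw the potential at random from a finite subset of $\mathcal U$ and bound the average error from below. We condition on the seed and the Brownian path, which makes the algorithm deterministic.

Each query depends on at most one hidden parameter (per coordinate, in Theorem 3), and we reveal that parameter to the algorithm. The *record* is the list of revealed parameters and their values. It determines the output. Conditioning on a record fixes the revealed parameters and imposes no further condition on the others.

### B.1 Proof of Theorem 2

Let $(c_0,\dots,c_N)$ be a uniformly random ordering of the numbers $-1+2j/N$, $0\le j\le N$. These numbers sum to zero, and $\operatorname{Var}c_0=(N+2)/(3N)\ge1/3$. Fix a vector $w$ with $|w|^2=d/m$, and set

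$$f_i(x)=\frac m{2N}|x|^2+mc_i\langle w,x\rangle,\qquad1\le i\le N.$$

Then $\nabla f(x)=m(x-c_0w)$. So $p^*$ has mean $c_0w$, and the instance lies in $\mathcal U$.

By linearity, $X_T=\overline X_T+c_0\rho(T)w$, where $\overline X_T$ depends only on $B$ and

$$\ddot\rho+\gamma\dot\rho+m(\rho-1)=0,\qquad\rho(0)=\dot\rho(0)=0.$$

The energy $\dot\rho^2+m(\rho-1)^2$ starts at $m$ and has derivative $-2\gamma\dot\rho^2$. It is therefore below $m$ at time $T$, which gives $\rho(T)>0$.

Reveal further values if necessary, until exactly $N-1$ of $c_1,\dots,c_N$ are known. Each newly revealed value is uniform among those that remain. So the two values left over form a uniformly random pair $\{\alpha,\alpha'\}$, and given the record, $c_0$ is equally likely to be either. Thus

$$\mathbb E\operatorname{Var}(c_0\mid\text{record})=\tfrac14\mathbb E(\alpha-\alpha')^2=\frac{N+1}{2N}\operatorname{Var}c_0\ge\frac16.$$

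The theorem follows with $C_1=\rho(T)^2/(6m)$. ∎

### B.2 Response over a short time

Fix $0<\ell\le\min\{T,1/2\}$ with $\gamma\ell+L\ell^2\le1/3$. Put $T_0=T-\ell$ and $T_1=T-\ell/2$.

**Lemma 3.** *Let $D\in C^2[T_0,T]$ and $F\in C[T_0,T]$ be real functions with $D(T_0)=\dot D(T_0)=0$ and $|\ddot D+\gamma\dot D-F|\le L|D|$. Then*

$$\Big|\dot D(t)-\int_{T_0}^tF\Big|\le\frac12\int_{T_0}^t|F|\qquad(T_0\le t\le T).$$

*Proof.* Let $\omega=\max_{[T_0,t]}|\dot D|$, so that $|D|\le\ell\omega$ on $[T_0,t]$. Integrating the hypothesis gives, for $r\in[T_0,t]$,

$$\Big|\dot D(r)-\int_{T_0}^rF\Big|\le(\gamma\ell+L\ell^2)\,\omega\le\frac\omega3.$$

Hence $\omega\le\int_{T_0}^t|F|+\omega/3$, that is, $\omega/3\le\frac12\int_{T_0}^t|F|$. ∎

### B.3 Proof of Theorem 3

We first take $d=1$. Let $\mu=(m+L)/2$, and let $(X^0,V^0)$ solve (1) for the potential $\mu x^2/2$.

**A crossing event.** There are $a,\nu>0$, depending only on $m,L,\gamma,T$, such that

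$$\mathcal E=\Big\{\max_{t\le T_0}X_t^0<a,\quad X_{T_1}^0>a+2,\quad\max_{t\le T}|V_t^0|\le\nu-1\Big\}$$

has positive probability. Indeed, the first condition has positive probability for large $a$. Given the path up to $T_0$, the variable $X_{T_1}^0$ is a nondegenerate Gaussian, so the first two conditions hold together with positive probability. Finally, take $\nu$ large.

**Hard instances.** Fix a nonzero $C^1$ function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le\min\{1,\sqrt m\}$ and $|\varphi'|\le(L-m)/2$. Let $I_\varphi=\int\varphi$ and $J=\lceil2n/N\rceil\le3n/N$. The bumps

$$\varphi_j(x)=J^{-1}\varphi\big(J(x-a)-j+1\big),\qquad1\le j\le J,$$

have disjoint supports in $(a,a+1)$, and each has integral $I_\varphi/J^2$. For independent uniform signs $\sigma_{ij}$, define $f_i$ by $f_i(0)=0$ and

$$f_i'(x)=\frac1N\Big(\mu x-\sum_{j=1}^J\sigma_{ij}\varphi_j(x)\Big).$$

Then $m/N\le f_i''\le L/N$. The identity $\mathbb E_{p^*}f'=0$ gives $|\mathbb E_{p^*}X|\le\sqrt m/\mu\le1/\sqrt m$. So every instance lies in $\mathcal U$. Denote its solution by $(X^\sigma,V^\sigma)$.

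**Effect of one sign.** Fix a Brownian path in $\mathcal E$. By uniqueness, every $X^\sigma$ agrees with $X^0$ up to time $T_0$. The noise cancels in a difference of two solutions, so such differences are $C^2$.

Apply Lemma 3 to $D=X^\sigma-X^0$ and $F=N^{-1}\sum_{i,j}\sigma_{ij}\varphi_j(X^\sigma)$. Since $|F|\le1$, we get $|\dot D|\le1$ and $|D|\le1$. Thus every $X^\sigma$ passes from below $a$ to above $a+1$ during $[T_0,T_1]$, at speed at most $\nu$. Consequently,

$$\frac{I_\varphi}{J^2}=\int_{T_0}^{T_1}\varphi_j(X_t^\sigma)V_t^\sigma\,dt\le\nu\int_{T_0}^{T_1}\varphi_j(X_t^\sigma)\,dt. \tag{11}$$

Now let $X^+$ and $X^-$ correspond to two sign arrays that differ only in having $\sigma_{ij}=+1$ and $\sigma_{ij}=-1$. Since $f'$ is $L$-Lipschitz, Lemma 3 applies to $D=X^+-X^-$ and $F=\frac2N\varphi_j(X^+)\ge0$. It gives $\dot D(t)\ge\frac12\int_{T_0}^tF\ge0$. Integrating over $[T_1,T]$ and using (11),

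$$X_T^+-X_T^-\ge2\beta,\qquad\beta:=\frac{\ell I_\varphi}{4\nu NJ^2}. \tag{12}$$

**Bessel's inequality.** Condition also on the record. At least $NJ-n\ge n$ signs are unrevealed. They remain independent and uniform, hence orthonormal, while $\widehat X$ is constant. By (12), each unrevealed sign satisfies $\mathbb E[(X_T^\sigma-\widehat X)\sigma_{ij}\mid\text{record}]\ge\beta$. Bessel's inequality gives

$$\mathbb E\big[(X_T^\sigma-\widehat X)^2\mid\text{record}\big]\ge n\beta^2\ge\Big(\frac{\ell I_\varphi}{36\nu}\Big)^2\frac{N^2}{n^3}.$$

Averaging proves the case $d=1$, with $C_2=\mathbb P(\mathcal E)\,(\ell I_\varphi/(36\nu))^2$.

**Higher dimensions.** Let each $f_i$ be the sum over the $d$ coordinates of independent copies of this construction. The Hessian bounds are unchanged and $|\mathbb E_{p^*}X|\le\sqrt{d/m}$, so the instance lies in $\mathcal U$. The coordinates of (1) decouple.

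Fix one coordinate, and regard the signs and Brownian paths of all the others as part of the seed. That coordinate of $\widehat X$ is then the output of a one-dimensional algorithm with at most $n$ queries. Its average squared error is at least $C_2N^2/n^3$. Summing over the coordinates completes the proof. ∎
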